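# From generalization to memorization: a $1/\log^2N$ threshold for the Tikhonov regularization of AutoencODEs with noisy targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** NeurODEs and their width-varying version, the AutoencODEs, are trained by minimizing an empirical loss plus a Tikhonov term $\lambda\|\theta\|_{L^2}^2$. The mean-field theory replaces the $N$ samples by their distribution. We determine how fast $\lambda$ may tend to zero with $N$ before this replacement fails. Consider the squared loss, a horizon $T$, bounded targets with Bayes risk $\ell_*>0$, and a leaky ReLU, or its smooth approximation, with Lipschitz constant $\Lambda$. Let the inputs have a bounded density on a compact $n$-dimensional manifold in $\mathbb R^d$, with $d\ge 2n+2$. We prove that, for every width of the bottleneck, the transition occurs in the window
$$\lambda=\big(1+O(1/n)\big)\,\frac{4\Lambda^2T\ell_*}{\log^2N}.$$
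Above the window, the training and test losses of all almost minimizers converge to $\ell_*$. Below it, they memorize noise and the two losses stay apart. No convexity is assumed. As a consequence, for a nontrivial regression function that the network can represent, no choice of $\lambda$ brings both losses within $o(\log^{-4}N)$ of $\ell_*$, whereas a faster-growing penalty attains the rate $N^{-1/2}$. The order $1/\log^2N$ of the threshold persists for full-dimensional inputs and, if the first and last stages of the network are long enough, for the hyperbolic tangent.

## 1 Introduction

A residual network can be read as the Euler discretization of a controlled differential equation, called a NeurODE [8, 11, 15]. Training on samples $(X^i,Y^i)_{i\le N}$ then becomes the optimal control problem of minimizing
$$J^N_\lambda(\theta)=\frac1N\sum_{i=1}^N|\Phi^\theta(X^i)-Y^i|^2+\lambda\int_0^T|\theta(t)|^2dt, \tag{1.1}$$
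where $\Phi^\theta$ is the input-output map driven by the control $\theta$. Replacing the empirical average by an expectation gives the mean-field problem studied in [5, 12].

Cipriani, Fornasier and Scagliotti [10] extended this framework to networks of varying width, which they called AutoencODEs. They stressed that the regime of practical interest is that of small $\lambda$, where convexity is lost. For fixed $\lambda$, they bounded the generalization error in terms of the Wasserstein distance between the sample and its law, assuming strong convexity near the minimizers under consideration.

Two limits are therefore in competition. One needs $\lambda\to0$ to remove the bias of the penalty, and $N\to\infty$ to justify the mean-field model. When the targets are noisy these limits do not commute, since for a fixed sample a vanishing penalty leads to interpolation [14]. The basic question about the low-regularized regime is then: *how small can $\lambda$ be for a given $N$?*

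**From generalization to memorization.** We answer this question by computing the control energy needed to fit noise. Suppose that the activation is of leaky ReLU type, and that the inputs have dimension $n$ and lie on the graph of a smooth function (Assumptions 1 and 2). Set
$$E_N=\frac{\log^2N}{4\Lambda^2T},\qquad \kappa_-=\Big(1+\frac1{n+1}\Big)^2,\qquad \kappa_+=\Big(1+\frac5n\Big)^2. \tag{1.2}$$
We prove the following statements, which hold with high probability and up to lower-order terms.

- No control with $\|\theta\|_{L^2}^2<\kappa_-E_N$ fits a positive fraction of the noise (Corollary 3.3).
- Some control with $\|\theta\|^2_{L^2}\le\kappa_+E_N$ fits essentially all of it, even through a bottleneck of width one. Away from the sample, it can imitate any prescribed bounded function (Theorem 4.4).
- Hence, as $\lambda\to0$, almost minimizers of (1.1) generalize if $\kappa_-\lambda E_N>\ell_*$ and memorize if $\kappa_+\lambda E_N<\ell_*$ (Theorem 5.1).

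Thus a control of norm $\rho$ can store $\exp\big((1-\Theta(1/n))\,2\Lambda\sqrt T\rho\big)$ samples. The intrinsic dimension enters through the correction term, and the latent dimension appears in neither bound. Every polynomially small $\lambda$ lies below the threshold, and for this reason the Tikhonov penalty can control both losses only at a logarithmic rate (Theorem 5.2).

Several generalization bounds for such models are known. The bound of Marion [19] requires weights that are Lipschitz in depth. That of E, Ma and Wu [13] uses a norm built from the absolute values of the weights. The spectral bound of [4] contains a factor that diverges as the layers of a residual network are refined. Interpolating controls are constructed in [1, 23], with an emphasis on depth and width. Statistical rates for specially constructed NeurODEs are obtained in [2], and [9] interprets the cost of approximation by flows as a geodesic distance. To our knowledge, none of these works gives matching bounds on the energy of memorization or locates the transition in $\lambda$.

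Our proofs borrow several ideas. The generalization bound combines Maurey's sampling argument (see [3, 4]) with the random Euler scheme [18]. We apply them to differences of nearby trajectories, in a way that loses nothing in the Grönwall exponent. The construction uses the ridgelet representation [24] and a scalar code in the spirit of [20, 22]. That a shallow network needs total weight of order $\sqrt N$ to memorize was shown in [7]. The observation that a large gain is cheap when spread over many layers is familiar from feed-forward networks [17, 25].

Section 2 introduces the model and the assumptions. Section 3 proves the generalization bound, and Section 4 constructs the memorizing controls. Section 5 derives the threshold and its consequences, and compares them with earlier results. Two auxiliary facts are proved in the Appendix.

### Probabilistic preliminaries

An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. We use the following standard consequence of symmetrization, Dudley's entropy bound and the bounded differences inequality [6, 26].

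Let $\mathcal G$ be a class of functions with values in $[0,B]$, separable in the uniform norm. Suppose that, for every probability measure, $\mathcal G$ can be covered by $e^{H(\varepsilon)}$ balls of radius $\varepsilon$ in the corresponding $L^2$ space. Then, for i.i.d. samples $Z^i$ and with probability at least $1-\eta$,
$$\sup_{g\in\mathcal G}\Big|\frac1N\sum_{i=1}^Ng(Z^i)-\mathbb Eg(Z^1)\Big|\le\frac C{\sqrt N}\Big(\int_0^B\sqrt{H(\varepsilon)}\,d\varepsilon+B\sqrt{\log(e/\eta)}\Big), \tag{1.3}$$
where $C$ is universal.

## 2 Dynamical Model of AutoencODEs

### 2.1 Notation and basic facts

Fix $d\ge2$, time nodes $0=t_0<\dots<t_q=T$, and sets of active components $\mathcal A_0,\dots,\mathcal A_{q-1}\subset\{1,\dots,d\}$. The first and last sets contain all indices, and at least one index, say $1$, is always active. Let $P_j$ be the orthogonal projection onto the coordinates in $\mathcal A_j$.

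A control is a square-integrable map $\theta=(W,b):[0,T]\to\mathbb R^{d\times d}\times\mathbb R^d$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\theta\|$ for the $L^2$ norm, and we call $\|\theta\|^2$ the *energy*. Let $\sigma$ be a $\Lambda$-Lipschitz activation, acting componentwise. The state obeys
$$\dot x(t)=P_j\,\sigma\big(W(t)x(t)+b(t)\big)\quad\text{on }(t_j,t_{j+1}),\qquad x(t_j)=P_j\,x(t_j^-), \tag{2.1}$$
and $\Phi^\theta$ maps $x(0)$ to $x(T)$.

This is the AutoencODE of [10] in the form described in [10, Remark 4.3]: a deactivated component is discarded, and the shadow component that later takes its place starts from zero. For $q=1$ it is the usual NeurODE.

Fix $R\ge1$, and let $B_R$ be the closed ball of radius $R$ centered at the origin. Constants $C,c>0$ may depend on $\sigma$, the architecture and the data distribution, but never on $N$ or $\rho$.

**Proposition 2.1.** *Let $\|\theta\|\le\rho$ and $m(t)=\Lambda\int_0^t|W|$, so that $m(T)\le\Lambda\sqrt T\rho$. Any two trajectories $x,z$ starting in $B_R$ satisfy*
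$$|x(t)-z(t)|\le e^{m(t)}|x(0)-z(0)|,\qquad |x(t)|\le C(1+\rho)e^{m(t)},$$
$$|\dot x(t)|\le C(1+\rho)e^{m(t)}(1+|\theta(t)|).$$
*Moreover, $\theta\mapsto\Phi^\theta$ is Lipschitz from bounded subsets of $L^2$ to $C(B_R;\mathbb R^d)$.*

The proof is in the Appendix.

### 2.2 The mean-field and the finite-particle problems

Let $\mu_0$ be a probability measure on $B_R\times B_R$, and let $(X^i,Y^i)_{i\le N}$ be independent samples from it. Denote by $\nu$ the law of the inputs and by $\mathcal X$ its support. The test and training losses are
$$J_\ell(\theta)=\int|\Phi^\theta(x)-y|^2d\mu_0,\qquad J^N_\ell(\theta)=\frac1N\sum_{i=1}^N|\Phi^\theta(X^i)-Y^i|^2 .$$
With the regression function $f(x)=\mathbb E[Y\mid X=x]$ and the Bayes risk $\ell_*=\int|f(x)-y|^2d\mu_0$, we have
$$J_\ell(\theta)=\ell_*+\|\Phi^\theta-f\|^2_{L^2(\nu)}. \tag{2.2}$$
We do not assume that minimizers exist. A control is an *almost minimizer* of a functional if its value exceeds the infimum by at most $1/N$.

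**Assumption 1.** The activation is not affine, and there are $\alpha,a>0$ such that $\alpha\le\sigma'\le\Lambda$ a.e. and
$$|\sigma(z)-\Lambda z|+|\sigma'(z)-\Lambda|\le Ce^{-az}\qquad\text{for a.e. } z\ge1 .$$

This covers the leaky ReLU $\max\{z,\alpha z\}$ with $0<\alpha<1$, for which $\Lambda=1$. It also covers the smooth activation $\alpha z+s^{-1}\log(1+e^{sz})$ used in [10], for which $\Lambda=1+\alpha$.

**Assumption 2.** There is $n>0$ such that the following hold.

1. For $r\in(0,1]$, the set $\mathcal X$ has an $r$-net with at most $Cr^{-n}$ points.
2. Every ball of radius $r$ has $\nu$-measure at most $Cr^n$.
3. For some rotation $O$ and some $\varphi\in C_c^\infty(\mathbb R^{d-1})$, we have $O\mathcal X\subset\{(\varphi(\xi),\xi):\xi\in\mathbb R^{d-1}\}$.

**Remark 2.1.** Assumption 2 holds if $\nu$ has a bounded density on a compact smooth $n$-dimensional submanifold and $d\ge2n+2$. The first two conditions are then clear. For the third, recall Whitney's argument [16]. The secant and tangent directions form a null subset of the sphere, so the projection along almost every direction embeds the manifold. The omitted coordinate is a smooth function on the image, and it extends to $\mathbb R^{d-1}$. The third condition also holds whenever one input coordinate is constant.

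## 3 Generalization without Convexity

In this section $\sigma$ is any $\Lambda$-Lipschitz function. We use only Assumption 2(1), which always holds with $n=d$.

**Proposition 3.1 (Entropy of the flows).** *Let $p=\frac{2n+2}{n+2}$. For every $\rho>0$, every $\varepsilon\in(0,1]$ and every probability measure $\nu'$ on $\mathcal X$, the set $\{\Phi^\theta:\|\theta\|\le\rho\}$ can be covered by $e^{H(\varepsilon)}$ balls of radius $\varepsilon$ in $L^2(\nu')$, where*
$$H(\varepsilon)=C(1+\rho)^9\Big(\frac{e^{\Lambda\sqrt T\rho}}{\varepsilon}\Big)^p\log\frac e\varepsilon .$$

*Proof.* We store the trajectories of a few anchor points on a coarse time grid. Every other trajectory is recovered from that of its anchor by a random Euler scheme.

*Step 1: the scheme.* Given $\delta\in(0,1]$, set
$$r=\delta^{1/(n+2)},\qquad M=\lceil1/\delta\rceil,\qquad M'=\lceil8\Lambda^2T(1+\rho)^2r^2/\delta\rceil .$$
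Divide each $[t_j,t_{j+1}]$ into $M$ equal coarse cells, and each coarse cell into $M'$ equal fine cells. Let $s_0<\dots<s_I$ be the fine nodes and $h_i=s_{i+1}-s_i$. Let $\bar s_i$ be the left end of the coarse cell containing $[s_i,s_{i+1})$. Let $P^{(i)}$ be the projection in force on this interval, with $P^{(I)}=\mathrm{Id}$.

Fix an $r$-net of $\mathcal X$, and assign measurably to each $x\in\mathcal X$ an anchor $z$ in the net with $|x-z|\le r$. Given $\theta$, the difference $u(t)=x(t)-z(t)$ of their trajectories solves $\dot u=G_i(z(t),u,\theta(t))$ on the $i$-th fine cell, where
$$G_i(z,u,(W,b))=P^{(i)}\big[\sigma(W(z+u)+b)-\sigma(Wz+b)\big].$$
This function is bounded by $\Lambda|W||u|$. It is $\Lambda|W|$-Lipschitz in $u$ and $2\Lambda|W|$-Lipschitz in $z$.

Draw independent times $U_i$, uniform in $[s_i,s_{i+1}]$, and put $\vartheta_i=\theta(U_i)$. Define
$$\hat u_0=x-z,\qquad \hat u_{i+1}=P^{(i+1)}\big(\hat u_i+h_iG_i(z(\bar s_i),\hat u_i,\vartheta_i)\big),\qquad\hat\Phi(x)=z(T)+\hat u_I. \tag{3.1}$$

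*Step 2: the error.* The consistency error on the $i$-th cell is
$$\Delta_i=\int_{s_i}^{s_{i+1}}\big|G_i(z(\bar s_i),u(s_i),\theta(t))-G_i(z(t),u(t),\theta(t))\big|\,dt .$$
For a coarse cell $Q$, put $a_Q=\int_Q(1+|\theta|)$. Trajectories do not jump inside a coarse cell. So, if the $i$-th cell lies in $Q$, Proposition 2.1 gives
$$\Delta_i\le C(1+\rho)e^{m(s_{i+1})}a_Q\int_{s_i}^{s_{i+1}}|W|.$$
Write $\bar\Delta_i=e^{-m(s_{i+1})}\Delta_i$. By the Cauchy–Schwarz inequality,
$$\bar\Delta:=\sum_i\bar\Delta_i\le C(1+\rho)\sum_Qa_Q^2\le C(1+\rho)^3\delta .$$

Now condition on $U_0,\dots,U_{i-1}$, and consider the error at step $i+1$ before the non-expansive map $P^{(i+1)}$ is applied. Its conditional mean has norm at most
$$e^{m(s_{i+1})-m(s_i)}|\hat u_i-u(s_i)|+\Delta_i .$$
Its conditional variance is at most $v_i|\hat u_i|^2$, where $v_i=\Lambda^2h_i\int_{s_i}^{s_{i+1}}|W|^2$. Our choice of parameters gives
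$$V:=\sum_iv_i\le\frac{\Lambda^2T\rho^2}{MM'}\le\frac{\delta^2}{8r^2}\le\frac18 .$$

Set $e_i=e^{-m(s_i)}\big(\mathbb E|\hat u_i-u(s_i)|^2\big)^{1/2}$, so that $e_0=0$. Since $|u(s_i)|\le re^{m(s_i)}$, we obtain
$$e_{i+1}^2\le(e_i+\bar\Delta_i)^2+2v_i(e_i^2+r^2).$$
Summing over $i$ shows that $\bar e=\max_ie_i$ satisfies $\bar e^2\le2\bar e\bar\Delta+\bar\Delta^2+2V(\bar e^2+r^2)$. Hence $\bar e^2\le10\bar\Delta^2+4Vr^2$, and for every $x\in\mathcal X$,
$$\big(\mathbb E|\hat\Phi(x)-\Phi^\theta(x)|^2\big)^{1/2}\le C(1+\rho)^3e^{\Lambda\sqrt T\rho}\,\delta .$$
We also have $\mathbb E\sum_ih_i|\vartheta_i|^2\le\rho^2$. By Fubini's theorem and Markov's inequality, some realization of the times satisfies both
$$\|\hat\Phi-\Phi^\theta\|_{L^2(\nu')}\le C(1+\rho)^3e^{\Lambda\sqrt T\rho}\delta\qquad\text{and}\qquad\sum_ih_i|\vartheta_i|^2\le4\rho^2. \tag{3.2}$$

*Step 3: counting.* The function $\hat\Phi$ is determined by the values $\vartheta_i$ and by the positions of the anchors at the coarse nodes. Since $r^2/\delta=r^{-n}=\delta^{-n/(n+2)}$, the number of these real parameters is at most
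$$C(MM'+Mr^{-n})\le C(1+\rho)^2\delta^{-p}.$$
Consider all parameter vectors that satisfy the second inequality in (3.2) and whose anchor positions have norm at most $C(1+\rho)e^{\Lambda\sqrt T\rho}$. Their entries are bounded by $e^{C(1+\rho)}/\delta$, and $\sum_ih_i|\vartheta_i|\le2\sqrt T\rho$. On this set, the discrete Grönwall inequality shows that the output of (3.1) is $e^{C(1+\rho)}$-Lipschitz in the parameters for the maximum norm, uniformly in $x$.

The resulting functions therefore have a uniform $\delta$-net whose cardinality has logarithm at most
$$C(1+\rho)^2\delta^{-p}\big(1+\rho+\log(1/\delta)\big).$$
Choose $\delta=c\,\varepsilon(1+\rho)^{-3}e^{-\Lambda\sqrt T\rho}$ and use $p<2$ to conclude. ∎

For $S\ge R$, let $J_{\ell,S}$ and $J^N_{\ell,S}$ be the losses obtained after projecting the output of the network onto $B_S$.

**Theorem 3.2 (Generalization error).** *For all $\rho>0$, $S\ge R$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*
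$$\sup_{\|\theta\|\le\rho}\big|J^N_{\ell,S}(\theta)-J_{\ell,S}(\theta)\big|\le\frac{CS^2}{\sqrt N}\Big[(1+\rho)^5\exp\Big(\frac{n+1}{n+2}\Lambda\sqrt T\rho\Big)+\sqrt{\log(e/\eta)}\Big].$$

*Proof.* The truncated loss takes values in $[0,4S^2]$ and is $4S$-Lipschitz in the output. By Proposition 3.1, the entropy integral in (1.3) is at most $4S^2\int_0^1\sqrt{H(\varepsilon)}\,d\varepsilon$. This integral converges because $p/2=\frac{n+1}{n+2}<1$. ∎

**Corollary 3.3.**

*(a) For every $\varepsilon\in(0,1)$, w.h.p. every control with $\|\theta\|^2\le(1-\varepsilon)\kappa_-E_N$ satisfies $J^N_\ell(\theta)\ge\ell_*-\varepsilon$.*

*(b) There is $c_0>0$ such that w.h.p. every control with $\|\theta\|\le c_0\log N$ satisfies $|J^N_\ell(\theta)-J_\ell(\theta)|\le N^{-1/3}$.*

*Proof.* Take $\eta=1/N$ in Theorem 3.2. For (a), choose $S=R$ and $\rho^2=(1-\varepsilon)\kappa_-E_N$. The exponential equals $N^{\sqrt{1-\varepsilon}/2}$, so the bound tends to zero. Since the targets lie in $B_R$, we have $J^N_\ell\ge J^N_{\ell,R}$, while $J_{\ell,R}\ge\ell_*$.

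For (b), choose $\rho=c_0\log N$ and $S=C(1+\rho)e^{\Lambda\sqrt T\rho}$. The truncation is then inactive, and the bound is $o(N^{-1/3})$ when $c_0$ is small. ∎

**Remark 3.1.** The cost does not increase along the gradient flow or the minimizing movement scheme of [10]. If they start from $\theta=0$, they remain in the ball $\|\theta\|^2\le C/\lambda$. When $\lambda\log^2N\to\infty$, part (b) thus applies along the whole training trajectory, whether or not it converges.

## 4 The Cost of Memorization

Throughout this section Assumption 1 holds. The plan is to write a code for the target into one coordinate with a tiny amplitude, and then to amplify it at the largest rate that the activation allows.

### 4.1 Elementary operations

The activation is a bijection of $\mathbb R$. A coordinate can therefore be kept at rest, at bounded cost, by setting its row of $W$ to zero and its bias to $b_0=\sigma^{-1}(0)$. We do this with all coordinates, and at all times, that are not mentioned.

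Call a sequence of maps $F_N:\mathbb R^d\to\mathbb R^d$ *cheap* if, for every ball $B$ and every $\tau>0$:

- the sets $F_N(B)$ are uniformly bounded;
- there are controls on $[0,\tau]$ for the system with all components active, of energy $o(\log^2N)$, whose flows differ from $F_N$ on $B$ by $O(N^{-k})$ for every $k$.

Such flows have Lipschitz constant $N^{o(1)}$. Hence a composition of finitely many cheap sequences is cheap. A fixed map is cheap if the constant sequence is.

Write $x=(x_1,\xi)$ with $\xi\in\mathbb R^{d-1}$, and let $S_g(x_1,\xi)=(x_1+g(\xi),\xi)$. By Lemma A.1, every $g\in C_c^\infty(\mathbb R^{d-1})$ has a representation
$$g(\xi)=\int\sigma(w\cdot\xi+b)\,a_g(w,b)\,dw\,db, \tag{4.1}$$
where $a_g$ is a Schwartz function that depends linearly on $g$. We put
$$\|g\|_\sigma=\int(1+|w|+|b|)^2|a_g(w,b)|\,dw\,db .$$

**Lemma 4.1 (Cheap maps).**

*(a) Every affine map with positive determinant is cheap.*

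*(b) If $\sup_N\|g_N\|_\sigma<\infty$, then $(S_{g_N})$ is cheap, with estimates that depend on $(g_N)$ only through this supremum. The same holds for shears of any other coordinate.*

*Proof.* (a) Translations are obtained exactly with $W=0$. Every matrix with positive determinant is a finite product of exponentials of small matrices. It is therefore enough to treat $e^A$ when all entries of $e^{sA}\mathbf 1$ are at least $1/2$ for $s\in[0,1]$, where $\mathbf 1=(1,\dots,1)$.

Consider the solutions of $y'=Ay+v\mathbf 1$ that start in $B$. For a large constant $v$, all entries of $y'(s)=e^{sA}(Ay(0)+v\mathbf 1)$ are at least $1$ on $[0,1]$. Let $\omega=(\log N)^{3/2}$, and apply the control $W=\omega A/\Lambda$, $b=\omega v\mathbf 1/\Lambda$ for a time $1/\omega$. Its energy is $O(\omega)$.

Along the curve $t\mapsto y(\omega t)$, all arguments of $\sigma$ are at least $\omega/\Lambda$. This curve thus solves the controlled equation up to a defect $O(e^{-a\omega/\Lambda})$. The Grönwall factor is $e^{|A|}$, so the flow differs from $y(0)\mapsto y(1)$ by less than any power of $1/N$. The latter map is $e^A$ followed by a fixed translation, which we undo.

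(b) Splitting $a_{g_N}$ into positive and negative parts, write $g_N=g^+-g^-$. For $\zeta>0$, the map $S_{g^+}$ is conjugate to $S_{\zeta g^+}$ by the cheap map $\mathrm{diag}(\zeta,1,\dots,1)$. On a ball, $\zeta g^+$ is approximated to any accuracy by Riemann sums $\sum_jc_j\sigma(w_j\cdot\xi+b_j)$ with
$$c_j\ge0,\qquad\sum_jc_j(1+|w_j|+|b_j|)^2\le2\zeta\|g_N\|_\sigma .$$
Running $\dot x_1=\sigma(w_j\cdot\xi+b_j)$ for a time $c_j$, for one $j$ after another, realizes the shear by this sum exactly. The total time and energy are $O(\zeta)$, so a small fixed $\zeta$ suffices.

The shear $S_{-g^-}$ is conjugate, by the rotation $\mathrm{diag}(-1,-1,1,\dots,1)$, to a shear with non-negative coefficients. It is treated in the same way. ∎

The next operation accounts for the whole leading-order cost.

**Lemma 4.2 (Optimal amplification).** *Fix $\tau,R'>0$ and $\varepsilon\in(0,1)$, and let $\Gamma=\Gamma_N$ satisfy $c\log N\le\log\Gamma\le C\log N$. There are controls on $[0,\tau]$ that read and move only the first coordinate, have energy*
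$$\frac{\log^2\Gamma}{\Lambda^2(1-\varepsilon)\tau}+O(\log N),$$
*and send $x_1$ to $\Gamma x_1+o(1)$, uniformly for $|x_1|\le R'/\Gamma$.*

*Proof.* For $j=1,\dots,N$, set
$$w=\frac{\log\Gamma}{\Lambda(1-\varepsilon)\tau},\qquad r_j=R'\Gamma^{j/N-1},\qquad b_j=\sqrt{\log N}+wr_j .$$
The control consists of $N$ cycles. In the first part of cycle $j$, of duration $(1-\varepsilon)\tau/N$, we run $\dot x_1=\sigma(wx_1+b_j)$. In the second part, of duration $\varepsilon\tau/N$, we apply the translation that brings back to $0$ the trajectory $x^0$ starting from $0$.

Let $u=x_1-x^0$. Since $\sigma'\le\Lambda$, we have $|u|\le r_j$ during cycle $j$. For large $N$ we also have $x^0\ge0$ in the first part of the cycle. There, the arguments of $\sigma$ along both trajectories are at least $\sqrt{\log N}$, so
$$\dot u=w\big(\Lambda+O(e^{-a\sqrt{\log N}})\big)u .$$
In the second part $u$ is constant. After $N$ cycles, $u$ has been multiplied by $\Gamma(1+o(1))$, and $x^0=0$.

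The weights contribute $w^2(1-\varepsilon)\tau$ to the energy. In cycle $j$, the point $x^0$ moves by at most $Cb_j/N$. Since $\sigma'\ge\alpha$, its return requires a bias of size at most $Cb_j$. The biases therefore contribute at most
$$\frac CN\sum_jb_j^2\le C\log N+\frac{Cw^2}{N(1-\Gamma^{-2/N})}=O(\log N).\qquad∎$$

### 4.2 Passing through the bottleneck

We first describe a scalar code. Given $\varepsilon>0$, choose a finite $\varepsilon$-net of $B_R$ whose points have distinct first coordinates. Using disjoint bump functions, choose $h\in C_c^\infty(\mathbb R;\mathbb R^{d-1})$ with $|h|\le R$ such that the curve
$$\gamma(s)=(s,h(s))$$
passes through all points of the net. By Lemma 4.1, the *decoder*
$$D_\zeta(x_1,\xi)=(x_1,\ \zeta\xi+h(x_1))$$
is cheap for each $\zeta>0$. As $\zeta\to0$, it converges to $\gamma(x_1)$ uniformly on bounded sets.

For every Borel map $F:\mathbb R^{d-1}\to B_R$ and every probability measure $\nu'$ on $\mathbb R^{d-1}$, there is $g_0\in C_c^\infty(\mathbb R^{d-1})$ with
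$$|g_0|\le R,\qquad\|\gamma\circ g_0-F\|_{L^2(\nu')}\le2\varepsilon. \tag{4.2}$$
Indeed, take the first coordinate of a net point nearest to $F(\xi)$, approximate this function $\nu'$-a.e. by smooth ones bounded by $R$, and use dominated convergence.

**Lemma 4.3 (Approximation).** *For every $\mu_0$ as in Section 2.2, $\inf_\theta J_\ell(\theta)=\ell_*$.*

*Proof.* Fix $\varepsilon>0$ and a continuous $\tilde f:\mathbb R^d\to B_R$ with $\|\tilde f-f\|_{L^2(\nu)}\le\varepsilon$. Choose finitely many disjoint compact intervals $I_j$ whose union contains $x_1$ with probability at least $1-\varepsilon^2$. Take them so short that $\tilde f$ varies by at most $\varepsilon$ on each $I_j\times\{\xi\}$ with $|\xi|\le R$. Let $s\in C_c^\infty(\mathbb R)$ equal $3Rj$ on $I_j$, and put
$$\pi(x)=(x_2+s(x_1),x_3,\dots,x_d).$$
If $x\in\mathcal X$ and $x_1\in I_j$, then $\pi(x)$ determines both $j$ and $(x_2,\dots,x_d)$. So $f$ is within $C\varepsilon$, in $L^2(\nu)$, of a $B_R$-valued Borel function of $\pi(x)$. By (4.2), it is within $C\varepsilon$ of some $\gamma\circ g_0\circ\pi$.

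The encoder $x\mapsto(\zeta x_1+g_0(\pi(x)),\pi(x))$ is cheap. Run it in the first stage, rest, and run $D_\zeta$ in the last stage. The projections in (2.1) leave the first coordinate unchanged and do not increase the others. For small $\zeta$ and one sufficiently large index in the definition of cheapness, the output is uniformly within $\varepsilon$ of $\gamma\circ g_0\circ\pi$ on $\mathcal X$. The claim follows from (2.2). ∎

**Theorem 4.4 (Memorization).** *Let Assumptions 1 and 2 hold. For every $\varepsilon>0$ and every Borel map $F:\mathcal X\to B_R$, w.h.p. there is a control such that*
$$J^N_\ell(\theta)\le\varepsilon,\qquad\|\Phi^\theta-F\|_{L^2(\nu)}\le\varepsilon,\qquad\|\theta\|^2\le(\kappa_++\varepsilon)E_N .$$

*Proof.* *Step 1: interpolating the codes.* Let $\pi(x)$ consist of the last $d-1$ coordinates of $Ox$. By Assumption 2(3), $\pi$ is bi-Lipschitz on $\mathcal X$. Hence $\pi_\#\nu$ gives mass at most $Cr^n$ to balls of radius $r$.

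Choose $g_0$ as in (4.2) for $F\circ\pi^{-1}$ and $\pi_\#\nu$. Choose codes $c_i\in[-R,R]$ with $|\gamma(c_i)-Y^i|\le\varepsilon$, and put
$$\xi^i=\pi(X^i),\qquad K=N^{1/n}\log N,\qquad\Gamma=\sqrt N\,K^{5/2}.$$
Call $i$ *isolated* if $|\xi^i-\xi^j|>2/K$ for all $j\ne i$. A given index fails to be isolated with probability at most $CNK^{-n}\to0$. So the fraction of non-isolated indices tends to zero in probability.

Let $\chi$ be smooth and supported in the unit ball, with $0\le\chi\le1$ and $\chi(0)=1$. Define
$$g_N(\xi)=g_0(\xi)+\sum_{i\text{ isolated}}\big(c_i-g_0(\xi^i)\big)\,\chi\big(K(\xi-\xi^i)\big). \tag{4.3}$$
The bumps have disjoint supports. Thus $|g_N|\le3R$, and $g_N(\xi^i)=c_i$ for isolated $i$. Also $g_N=g_0$ outside a set of $\pi_\#\nu$-measure at most $CNK^{-n}$.

Disjointness further gives $\|g_N-g_0\|_{H^s}\le C_s\sqrt N K^{s-(d-1)/2}$ for every integer $s\ge0$. By Lemma A.1,
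$$\|g_N\|_\sigma\le C\Gamma,$$
uniformly in the sample.

*Step 2: the control.* Fix $\tau>0$ smaller than $t_1$, $T-t_{q-1}$ and $T/2$. The control has three parts.

- On $[0,\tau]$, run the cheap sequence $S_{g_N/\Gamma}\circ S_{-\varphi}\circ O$. Up to an error smaller than any power of $1/N$, it sends $x\in\mathcal X$ to $\big(g_N(\pi(x))/\Gamma,\ \pi(x)\big)$.
- On $[\tau,T-\tau]$, apply Lemma 4.2 with $R'=4R$. This is possible because the first coordinate is always active. That coordinate becomes $g_N(\pi(x))+o(1)$, and the others stay bounded.
- On $[T-\tau,T]$, run $D_\zeta$ with $\zeta=\varepsilon/R$.

Uniformly on $\mathcal X$, we obtain
$$|\Phi^\theta(x)-\gamma(g_N(\pi(x)))|\le\varepsilon+o(1).$$
The error is thus at most $2\varepsilon+o(1)$ on isolated samples, and it is bounded on the others. Moreover $\|\Phi^\theta-F\|_{L^2(\nu)}\le3\varepsilon+o(1)$.

Since $\log\Gamma=\frac12\big(1+\frac5n+o(1)\big)\log N$, the energy is
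$$\Big(\frac{T}{(1-\varepsilon)(T-2\tau)}\,\kappa_++o(1)\Big)E_N .$$
As $\varepsilon$ and $\tau$ can be taken arbitrarily small, the proof is complete. ∎

## 5 The Low-regularized Regime

### 5.1 The threshold

By Lemma 4.3, the optimal value of the mean-field functional $J_\ell(\theta)+\lambda\|\theta\|^2$ tends to $\ell_*$ as $\lambda\to0$. Our main result says when the finite-particle problem follows it.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold. Let $\lambda=\lambda_N>0$ tend to zero, with*
$$\lambda_NE_N=\frac{\lambda_N\log^2N}{4\Lambda^2T}\longrightarrow\beta\in[0,\infty].$$
*For every $\varepsilon>0$, w.h.p.*
$$\min\{\ell_*,\kappa_-\beta\}-\varepsilon\le\inf J^N_{\lambda}\le\min\{\ell_*,\kappa_+\beta\}+\varepsilon, \tag{5.1}$$
*and every almost minimizer $\theta$ of $J^N_\lambda$ has the following properties.*

*(a) (Generalization.) If $\kappa_-\beta>\ell_*$, then*
$$|J^N_\ell(\theta)-\ell_*|\le\varepsilon,\qquad|J_\ell(\theta)-\ell_*|\le\varepsilon,\qquad\|\theta\|\le\varepsilon\log N .$$

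*(b) (Memorization.) If $\kappa_+\beta<\ell_*$, then*
$$J^N_\ell(\theta)\le(\kappa_+-\kappa_-)\beta+\varepsilon,\qquad J_\ell(\theta)-J^N_\ell(\theta)\ge\frac{\kappa_-}{\kappa_+}\,\ell_*-\varepsilon .$$

*Proof.* Let $\delta>0$ be small. All statements below hold w.h.p.

A fixed control given by Lemma 4.3, together with the law of large numbers, shows that $\inf J^N_\lambda\le\ell_*+\delta$. Theorem 4.4 gives $\inf J^N_\lambda\le\delta+(\kappa_++\delta)\lambda E_N$. This proves the upper bound in (5.1).

By Corollary 3.3(a), every control satisfies
$$J^N_\ell(\theta)\ge\ell_*-\delta\qquad\text{or}\qquad\lambda\|\theta\|^2\ge(1-\delta)\kappa_-\lambda E_N. \tag{5.2}$$
This proves the lower bound.

In case (a), an almost minimizer has cost at most $\ell_*+2\delta$. For small $\delta$, this excludes the second alternative in (5.2). Hence $|J^N_\ell(\theta)-\ell_*|\le2\delta$ and $\lambda\|\theta\|^2\le3\delta$. Since $\beta>0$, it follows that $\|\theta\|^2\le C\delta\log^2N$. For small $\delta$, Corollary 3.3(b) applies and gives the estimate on $J_\ell(\theta)$.

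In case (b), an almost minimizer has cost at most $\kappa_+\beta+C\delta<\ell_*-\delta$. This excludes the first alternative in (5.2). Subtracting the penalty from the cost gives the bound on $J^N_\ell(\theta)$. The last claim follows from $J_\ell\ge\ell_*$ and $(\kappa_+-\kappa_-)\beta\le(1-\kappa_-/\kappa_+)\ell_*$. ∎

Since $\kappa_\pm=1+O(1/n)$, the transition is abrupt for data of large intrinsic dimension. Changing $\lambda$ by a factor $1+O(1/n)$ makes the training loss drop from $\ell_*$ to $O(\ell_*/n)$.

**Remark 5.1.** In case (b) with $\beta>0$, Theorem 4.4 shows that every Borel map $F:\mathcal X\to B_R$ is approximated in $L^2(\nu)$ by a control whose cost is within a factor $\kappa_+/\kappa_-+\varepsilon$ of the infimum. Optimality up to this factor therefore does not identify the predictor on new data.

### 5.2 Rates of convergence

We now ask how quickly both losses can approach the Bayes risk. Put
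$$\mathrm{err}(\theta)=|J^N_\ell(\theta)-\ell_*|+|J_\ell(\theta)-\ell_*| .$$

**Theorem 5.2.** *Let Assumptions 1 and 2 hold, and let $\ell_*>0$. Suppose that, in $L^2(\nu)$, we have $f=\Phi^{\theta^\dagger}$ for some control $\theta^\dagger$ and $f\ne\Phi^0$.*

*(a) There is $c>0$ such that w.h.p., for every $\lambda>0$, every almost minimizer of $J^N_\lambda$ satisfies $\mathrm{err}(\theta)\ge c\log^{-4}N$.*

*(b) If $\lambda=\beta/E_N$ with a fixed $\beta>\ell_*/\kappa_-$, then w.h.p. every almost minimizer satisfies $\mathrm{err}(\theta)\le C_\beta\log^{-2}N$.*

*(c) For every $\eta\in(0,1)$, with probability at least $1-\eta$, every almost minimizer of $J^N_\ell(\theta)+N^{-1/2}e^{\|\theta\|^2}$ satisfies $\mathrm{err}(\theta)\le C_\eta N^{-1/2}$.*

*Proof.* (a) We may assume that $\mathrm{err}(\theta)\le\log^{-4}N$. Theorem 4.4 provides a control with training loss at most $\ell_*/2$ and energy at most $C\log^2N$. Comparing $\theta$ with it gives $\lambda\ge c\log^{-2}N$.

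Comparing $\theta$ with $\theta^\dagger$ gives $\lambda\|\theta\|^2\le\lambda\|\theta^\dagger\|^2+o(\log^{-2}N)$. Hence $\|\theta\|^2\le\|\theta^\dagger\|^2+1$. On this ball, $\theta\mapsto\Phi^\theta$ is Lipschitz and Corollary 3.3(b) applies.

Let $u=\|\Phi^\theta-f\|_{L^2(\nu)}$, so that $u^2\le\mathrm{err}(\theta)$. Since $u\to0$ and $f\ne\Phi^0$, we have $\|\theta\|\ge c$. Now compare $\theta$ with $(1-s)\theta$, for $s\in(0,1]$. By (2.2),
$$-\frac1N\le J^N_\lambda((1-s)\theta)-J^N_\lambda(\theta)\le(u+Cs)^2-u^2+2N^{-1/3}-\frac{c_1s}{\log^2N}.$$
Choosing $s=c_1/(2C^2\log^2N)$ gives $u\ge c\log^{-2}N$, as required.

(b) By Theorem 5.1(a), Corollary 3.3(b) applies to $\theta$. Comparison with $\theta^\dagger$ then yields
$$\ell_*\le J_\ell(\theta)\le J^N_\ell(\theta)+N^{-1/3}\le\ell_*+\lambda\|\theta^\dagger\|^2+3N^{-1/3}.$$

(c) Apply Theorem 3.2 for each integer $\rho\ge1$, with failure probability $2^{-\rho}\eta$ and with $S=C(1+\rho)e^{\Lambda\sqrt T\rho}$. With probability at least $1-\eta$, all controls satisfy
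$$|J^N_\ell(\theta)-J_\ell(\theta)|\le C_\eta N^{-1/2}e^{C\|\theta\|}.$$
Comparison with $\theta^\dagger$ gives
$$J_\ell(\theta)-\ell_*+N^{-1/2}e^{\|\theta\|^2}\le C_\eta N^{-1/2}\big(1+e^{C\|\theta\|}\big).$$
Since $J_\ell\ge\ell_*$, this bounds $\|\theta\|$ by a constant depending on $\eta$. The two displays then bound $\mathrm{err}(\theta)$. ∎

In this setting, reaching $\mathrm{err}\le\varepsilon$ with the Tikhonov penalty takes at least $\exp(c\,\varepsilon^{-1/4})$ samples, even if $\lambda$ is chosen after seeing the data. With the penalty in (c), the same network needs $O(\varepsilon^{-2})$.

### 5.3 Full-dimensional inputs and the hyperbolic tangent

The graph condition and the unboundedness of $\sigma$ were used to obtain the constant. The order of the threshold holds more widely.

**Proposition 5.3.** *Let Assumption 2(1) hold. Suppose that, for some $n'>0$, the law of $(x_2,\dots,x_d)$ gives mass at most $Cr^{n'}$ to balls of radius $r$. (If $\nu$ has a bounded density in $\mathbb R^d$, both conditions hold, with $n=d$ and $n'=d-1$.) Suppose also that one of the following holds:*

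- *$\sigma$ satisfies Assumption 1;*
- *$\sigma=\tanh$, and each of $t_1$, $T-t_{q-1}$ and $T/2$ is at least $3R+5$.*

*Then the conclusions of Theorems 5.1 and 5.2 hold with $\kappa_+$ replaced by some finite constant.*

*Proof.* Those proofs need only two facts from Section 4. The first is the conclusion of Lemma 4.3. The second is that w.h.p. there are controls with $J^N_\ell\le\varepsilon$ and energy at most $C\log^2N$, where $C$ does not depend on $\varepsilon$.

Define $g_N$ by (4.3) with $\pi(x)=(x_2,\dots,x_d)$, with $n'$ in place of $n$, and with $g_0=0$. Then $|g_N|\le R$.

Under Assumption 1, Lemma 4.3 applies as it stands. In the proof of Theorem 4.4, keep $\tau$ fixed and replace $S_{-\varphi}\circ O$ by the flow of $\dot x_1=\sigma(b_0-wx_1)$ for a time $\tau/2$. Afterwards $|x_1|\le Re^{-\alpha w\tau/2}$, which is $o(1/\Gamma)$ for $w=C\log N$. The rest of the construction is unchanged.

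Now let $\sigma=\tanh$. For $w\ge1$, the flow of $\dot x=-\tanh(wx)$ at time $R+1$ is
$$k_w(x)=w^{-1}\operatorname{arsinh}\big(e^{-w(R+1)}\sinh(wx)\big).$$
On $[-R,R]$ it is bounded by $e^{-w}$, and its $j$-th derivative is bounded by $C_jw^je^{-w}$. Its inverse is the flow of the opposite field and is $e^{w(R+1)}$-Lipschitz.

Let $g\in C_c^\infty$ satisfy $|g|\le R$, and let $|x_1|\le R$. We can *overwrite* $x_1$ by $g(\xi)$, up to an error $2e^{-w}$, in three steps:

1. apply $k_{(R+2)w}$ to $x_1$;
2. apply $S_{k_w\circ g}$, with accuracy $e^{-(R+2)w}$;
3. apply $k_w^{-1}$ to $x_1$.

By Lemma A.1, with $s=d+2$ and a constant depending on a ball that contains the support of $g$,
$$\|k_w\circ g\|_\sigma\le Cw^se^{-w}(1+\|g\|_{C^s})^s .$$
Once this is at most $1/2$, the Riemann sums in the proof of Lemma 4.1(b) realize the second step in time at most $1$. No conjugation is needed, because $\tanh$ is odd. Overwriting thus takes time at most $2R+3$ and energy $O(w^2)$.

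For $g=g_N$ it suffices to take $w=C\log N$, and this gives the encoder. The decoder overwrites $x_2,\dots,x_d$ simultaneously by $h(x_1)$, with a large $w$ independent of $N$. This proves the second fact.

For the first, repeat the proof of Lemma 4.3 with
$$\pi(x)=(k_w(x_2)+e^{-w}s(x_1),x_3,\dots,x_d).$$
For a large fixed $w$, this map is realized to any accuracy in time at most $R+2$, and its components lie in $[-R,R]$. Then overwrite $x_1$ by $g_0(\pi(x))$ and decode as above. ∎

### 5.4 Comparison with previous results and open questions

The estimate of [5] requires $\lambda$ to be large. The estimate of [10, Section 3.3] allows any fixed $\lambda$, but it assumes local strong convexity. It is expressed through the Wasserstein distance between the sample and $\mu_0$, whose rate of convergence deteriorates with the dimension [21]. For the dynamics (2.1) and the squared loss, Theorem 3.2 gives the rate $N^{-1/2}$ uniformly on sublevel sets, for every fixed $\lambda>0$. Theorem 5.1 shows that the generalization error still vanishes down to $\lambda\asymp1/\log^2N$, and that with noisy targets it does not vanish below this level.

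Three questions remain open. For finite $n$, we do not know the exact constant between $\kappa_-$ and $\kappa_+$. Below the threshold, we prove that the training and test losses separate, but we do not determine the test loss of the almost minimizers. Finally, Theorem 5.1(b) concerns global almost minimizers, and it does not say whether a given training algorithm finds them.

## Appendix

*Proof of Proposition 2.1.* The projections are non-expansive, and the vector field is $\Lambda|W|$-Lipschitz in the state. Moreover
$$|\dot x|\le\Lambda|W||x|+\Lambda|b|+\sqrt d\,|\sigma(0)|.$$
The three estimates follow from Grönwall's lemma and $\int_0^T|\theta|\le\sqrt T\rho$. Changing $\theta$ to $\theta'$ changes the field by at most $\Lambda(1+|x|)|\theta-\theta'|$. Another application of Grönwall's lemma gives the last claim. ∎

The representation below is the ridgelet formula [24]. We include its proof in order to obtain the weighted estimate.

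**Lemma A.1 (Ridgelet representation).** *Let $\sigma$ be Lipschitz and not affine, and let $D=d-1$. There is a linear map $g\mapsto a_g$, from $C_c^\infty(\mathbb R^D)$ to real Schwartz functions on $\mathbb R^{D+1}$, such that (4.1) holds. If $g$ is supported in a fixed ball, $s=D+3$ and $K\ge1$, then*
$$\|g\|_\sigma\le CK^{(D+5)/2}\big(\|g\|_{L^2}+K^{-s}\|g\|_{H^s}\big).$$

*Proof.* Since $\sigma$ is not a polynomial, its distributional Fourier transform is not supported at the origin. So there is a real Schwartz function $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\int\sigma\psi=1$. Define $a_g$ through its Fourier transform in $b$:
$$\int a_g(w,b)e^{-ikb}\,db=(2\pi)^{-D}|k|^D\,\hat\psi(k)\,\hat g(-kw). \tag{A.1}$$
This is a real Schwartz function, because $|k|$ is bounded above and below on the support of $\hat\psi$.

Fix $\xi$. By (A.1), the substitution $\omega=-kw$ and Fourier inversion, the function $z\mapsto\int a_g(w,z-w\cdot\xi)\,dw$ has Fourier transform $g(\xi)\hat\psi(k)$. It therefore equals $g(\xi)\psi(z)$. Integrating against $\sigma(z)$ gives (4.1).

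Multiplication by $b^j$ corresponds to differentiating (A.1) $j$ times in $k$. This derivative vanishes outside the support of $\hat\psi$ and is bounded by
$$C(1+|w|)^j\sum_{|\iota|\le j}|\partial^\iota\hat g(-kw)|.$$
For $g$ supported in a fixed ball, $\|\xi^\iota g\|_{H^j}\le C\|g\|_{H^j}$. Plancherel's theorem thus gives
$$\big\|(1+|w|+|b|)^ja_g\big\|_{L^2}\le C_j\|g\|_{H^j}\qquad(j=0,1,2,\dots).$$
Split the integral defining $\|g\|_\sigma$ at $|w|+|b|=K$. Applying the Cauchy–Schwarz inequality, with $j=0$ on the inner region and $j=s$ on the outer one, gives the estimate. ∎
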